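# FIRST-ORDER RIGIDITY OF MAXIMUM FISHER INFORMATION AT A SINGLE FAITHFUL STATE

Claude

*Autonomous unpublished manuscript*

When every measurement on a quantum system is available, the largest Fisher information in a given direction of the state space is a quadratic form in that direction, and its matrix is Helstrom's. We ask which restrictions on the measurements preserve the existence of such a matrix. The restrictions considered require the elements of a measurement to lie in a prescribed finite-dimensional closed convex cone. This setting also covers every compact convex state space of finite dimension.

We prove that the question is decided at a single state. If maximum Fisher information obeys the parallelogram law to first order at one faithful state, then the cone is the cone of squares of a Euclidean Jordan algebra, and Helstrom's formula holds in that algebra at all faithful states. For every other cone, the faithful states that have an information matrix lie on countably many Lipschitz hypersurfaces. Thus a cone of quantum measurements has an information matrix on a set of states of positive measure only if it describes a fixed positive map followed by an unrestricted measurement on a Jordan system. A qubit example shows that the first-order condition cannot be dropped.

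**1. Introduction.** A measurement $M=(m_j)$ on a quantum system in state $\rho(\theta)$ gives outcome $j$ with probability $\operatorname{tr}\{\rho(\theta)m_j\}$. Its Fisher information depends on the model only through the state $\rho$ and the derivative $v=\partial\rho/\partial\theta$. Braunstein and Caves (1994) showed that the maximum over $M$ is the quantum information of Helstrom (1967),

$$\operatorname{tr}\{\rho L^2\},\qquad\text{where } v=\tfrac12(\rho L+L\rho).$$

The maximizing measurements on two-dimensional systems were studied by Barndorff-Nielsen and Gill (2000) for pure states and by Luati (2004) for mixed states. Luati wrote the maximum as a weighted sum of the squared radial and tangential speeds of the model in the Bloch ball.

These formulas are quadratic in $v$. Each measurement has an information that is quadratic in $v$, but different directions call for different measurements, and a maximum of quadratic forms is seldom a quadratic form. It is because of this exception that there is a quantum information *matrix*, and that statistical distance between states [Wootters (1981), Braunstein and Caves (1994)] is Riemannian.

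We determine when the exception occurs. Suppose that the elements $m_j$ must belong to a given convex cone, as happens when they have to be separable or when the detector is preceded by noise. Suppose also that the resulting maximum is quadratic in $v$ at one full-rank state, and remains so to first order when that state is perturbed. We show that the cone is then the cone of squares of a Euclidean Jordan algebra. No symmetry or smoothness of the cone is assumed, and the state is arbitrary.

A local hypothesis is what the quantum problem requires. Restricting the measurements enlarges the set of mathematically possible states, and the density matrices may fill an arbitrarily small part of that set. A criterion involving all states would therefore not apply to them.

Section 2 sets up restricted measurements and gives a dual form of the information inequality. Section 3 states the results. Section 4 relates them to earlier work, and the proofs are collected in Section 5.

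**2. Restricted measurements and the information inequality.** Let $E$ be a real vector space of finite dimension $n\ge2$. Let $\mathcal C\subset E$ be a closed convex cone containing no line, and let $u$ be an interior point of $\mathcal C$. A *measurement* is a finite family $M=(m_j)$ of nonzero elements of $\mathcal C$ with sum $u$. We write $m\cdot z$ for the value of $z\in E^*$ at $m\in E$, and put

$$K=\{z\in E^*: m\cdot z\ge0\ \text{ for all } m\in\mathcal C\}.$$

A *state* is an element $\rho\in K$ with $u\cdot\rho=1$. It gives outcome $j$ the probability $m_j\cdot\rho$. It is *faithful* if $m\cdot\rho>0$ for all nonzero $m\in\mathcal C$, that is, if it is interior to $K$. A *direction* is an element $v\in E^*$ with $u\cdot v=0$.

In the quantum case, $\mathcal C$ is a cone of nonnegative Hermitian matrices, $E$ is its span, $u$ is the identity matrix $\mathsf I$ and $m\cdot\rho=\operatorname{tr}\{\rho m\}$. Positive definite density matrices define faithful states. It costs nothing to assume $\mathsf I$ interior to $\mathcal C$ in $E$, since only the smallest face of $\mathcal C$ containing $\mathsf I$ enters a measurement. Moreover, every compact convex set of dimension $n-1$ occurs as a set of states, with $\mathcal C$ the cone of nonnegative affine functions on it.

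For a faithful state $\rho$ and any $v\in E^*$, the *scores*, the *Fisher information* and the *maximum Fisher information* are

$$v_j=\frac{m_j\cdot v}{m_j\cdot\rho},\qquad i(\rho,v;M)=\sum_j v_j^2\,(m_j\cdot\rho),\qquad I(\rho,v)=\sup_M i(\rho,v;M).$$

We call $M$ *attaining* for $v$ if $i(\rho,v;M)=I(\rho,v)$. The following properties are immediate:

(i) $|v_j|\le C|v|$, where $C$ is independent of $M$ and locally bounded in $\rho$;

(ii) $I(\rho,v)>0$ for $v\ne0$;

(iii) replacing $v$ by $v+t\rho$ adds $t$ to each score and $2t\,u\cdot v+t^2$ to each information, so the attaining measurements do not change;

(iv) $I$ is convex in $\rho$, hence locally Lipschitz in $\rho$ with one-sided directional derivatives.

A general cone has no symmetric logarithmic derivative. Its place is taken by a duality of the kind familiar in optimal design [Elfving (1952)].

LEMMA 1. *For every faithful state $\rho$ and every $v\in E^*$,*

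$$I(\rho,v)=\min\{u\cdot w:\ w-2tv+t^2\rho\in K\ \text{ for all } t\in\mathbb R\}.\tag{1}$$

*There is an attaining measurement with at most $n+1$ outcomes. If $w$ is a minimizer in* (1), *then $M$ is attaining if and only if $m_j\cdot w=v_j^2\,(m_j\cdot\rho)$ for all $j$.*

For unrestricted quantum measurements, $w=L\rho L$ is a minimizer, and the curve in (1) is $(L-t\mathsf I)\rho(L-t\mathsf I)$.

A *Euclidean Jordan algebra* is a finite-dimensional real commutative algebra that satisfies $a^2\circ(a\circ c)=a\circ(a^2\circ c)$ and is *formally real*, meaning that $\sum a_k^2=0$ only if every $a_k=0$. We use two results of Jordan, von Neumann and Wigner (1934).

First, a finite-dimensional commutative formally real algebra in which each element generates an associative subalgebra is a Euclidean Jordan algebra. Second, every Euclidean Jordan algebra is a direct sum of simple ones. The simple ones are the real, complex and quaternionic Hermitian matrices, the $3\times3$ octonionic Hermitian matrices, and the spin factors, whose state spaces are balls.

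If $\mathcal C$ is the cone of squares of such an algebra and $u$ is its unit, Helstrom's formula reads

$$I(\rho,v)=L^2\cdot\rho,\qquad\text{where } c\cdot v=(L\circ c)\cdot\rho\ \text{ for all } c\in E.\tag{2}$$

**3. Information matrices in faithful states.** For directions $v,v'$, put

$$D(\rho;v,v')=I(\rho,v+v')+I(\rho,v-v')-2I(\rho,v)-2I(\rho,v').$$

We say that *an information matrix exists at $\rho$* if $I(\rho,\cdot)$ is a quadratic form on directions, or equivalently if $D(\rho;\cdot,\cdot)=0$. Its matrix then dominates the Fisher information matrix of every measurement and is attained in each direction. We say that it *exists to first order at $\rho$* if

$$D(\rho+\varepsilon h;v,v')=o(\varepsilon)\quad\text{as }\varepsilon\downarrow0,\qquad\text{for all directions } h,v,v'.\tag{3}$$

By continuity, (3) implies existence at $\rho$. It does not presuppose that $I$ is differentiable.

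In the next three lemmas, $\rho$ is a fixed faithful state satisfying (3). The first represents the elements of $E$ as operators.

LEMMA 2. *There are a scalar product on $E$, by which we identify $E^*$ with $E$, and a linear map $e\mapsto T_e$ from $E$ to the symmetric operators on $E$, with the following properties.*

(a) *$\rho=u$, $|u|=1$ and $I(\rho,a)=|a|^2$ for all $a\in E$.*

(b) *$T_u$ is the identity, $T_eu=e$ for all $e$, and $T_e\ge0$ for $e\in\mathcal C$.*

(c) *Every attaining measurement $(m_j)$ for $a$, with scores $a_j$, satisfies*

$$T_{m_j}a=a_jm_j.\tag{4}$$

Define a symmetric bilinear map $y:E\times E\to E$ by $\langle e,y(p,q)\rangle=\langle T_ep,q\rangle$, and write $y(p)=y(p,p)$. Then $y(p)\in K$ and $\langle u,y(p)\rangle=|p|^2$. From (4),

$$a=\sum_j a_jm_j,\qquad \langle m_j,y(a)\rangle=a_j^2\langle m_j,u\rangle.\tag{5}$$

In the unrestricted quantum case, $y(p)$ represents $p\rho p$. There the equation $p\rho p=z$ has a positive solution for every positive definite $z$. The same holds here.

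LEMMA 3. *Every interior point of $K$ equals $y(p)$ for some $p\in E$ whose attaining measurements have only positive scores. In particular, $p\in\mathcal C$.*

The main step is to show that the spectral decompositions of the operators $T_q$ yield admissible measurements.

LEMMA 4. *For every $q\in E$, the orthogonal projection of $u$ on each eigenspace of $T_q$ belongs to $\mathcal C$.*

THEOREM 1. *Let $\mathcal C$ and $u$ be as in Section* 2. *The following are equivalent.*

(a) *An information matrix exists to first order at one faithful state.*

(b) *The faithful states at which an information matrix exists cannot be covered by countably many Lipschitz hypersurfaces of the state space.*

(c) *$\mathcal C$ is the cone of squares of a Euclidean Jordan algebra on $E$ with unit $u$.*

*When these hold, an information matrix exists at every faithful state and is given by* (2).

So an information matrix exists either at all faithful states or at almost none. For quantum systems this takes the following form.

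COROLLARY 1. *Let $\mathcal C$ be a closed convex cone of nonnegative $d\times d$ Hermitian matrices, of dimension at least two, with $\mathsf I$ in its relative interior. Exactly one of the following holds.*

(A) *There are a Euclidean Jordan algebra and an injective linear map $\Phi$ from it to the Hermitian matrices that takes the unit to $\mathsf I$ and the cone of squares onto $\mathcal C$. At every positive definite density matrix $\rho$, the maximum Fisher information is then given by* (2), *applied to $\Phi^*\rho$ and $\Phi^*v$.*

(B) *An information matrix exists to first order at no positive definite density matrix, and those at which it exists form a set of Lebesgue measure zero.*

In case (A) the restriction acts as noise: the state passes through the fixed positive map $\Phi^*$ and is then measured freely. For a qubit we have $n\le4$, and case (A) holds exactly when a base of $\mathcal C$ is a simplex, an ellipse, an ellipsoid or a cone over an ellipse.

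Exceptional states do occur in case (B), so the words "to first order" cannot be removed from Theorem 1.

PROPOSITION 1. *Let $\eta(\phi)>0$ solve $\eta-\eta^{-1}=\frac15\cos3\phi$, and let $\sigma_\phi=\sigma_x\cos\phi+\sigma_y\sin\phi$, where $\sigma_x,\sigma_y$ are Pauli matrices. The cone generated by the matrices $\eta(\phi)\mathsf I-\frac12\sigma_\phi$, $\phi\in\mathbb R$, falls under case* (B), *but it has an information matrix at $\rho=\frac12\mathsf I$.*

Lemma 1 also has a geometric meaning, which extends to every cone the great circles of Barndorff-Nielsen and Gill (2000).

PROPOSITION 2. *Let $\rho$ be a faithful state and $v$ a direction. Then $I(\rho,v)\le1$ if and only if, for some state $w$, the possibly degenerate ellipse*

$$\rho(\theta)=\cos^2(\theta/2)\,\rho+\sin\theta\;v+\sin^2(\theta/2)\,w\tag{6}$$

*consists of states. If $I(\rho,v)=1$, a measurement that is attaining for this model at $\theta=0$ is attaining at every $\theta$ for which $\rho(\theta)$ is faithful.*

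Take an unrestricted qubit with Bloch vector $r\,k$, where $0<r<1$, moving in a direction $k'$, with $k,k'$ orthonormal. The curve (6) has Bloch vector $r\cos\theta\,k+\sin\theta\,k'$ and touches the pure states.

This differs from the circle of radius $r$, for which Luati (2004) asserts uniform attainability. On that circle, Lemma 1 forces the elements of an attaining measurement to be multiples of the eigenprojectors of $L$, and these turn with $\theta$. Her condition (9) is therefore necessary for attainability, but it is sufficient only with the particular proportionality constants that give these eigenprojectors.

**4. Discussion.** That (c) implies (2) is the argument of Braunstein and Caves in Jordan language, and the corresponding metric is studied by Ciaglia, Jost and Schwachhöfer (2021). The contribution here is the passage from a first-order condition at one state to the algebraic structure of the whole cone.

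Other characterizations of Jordan state spaces use hypotheses of a different kind. The Koecher–Vinberg theorem assumes homogeneity and self-duality [Faraut and Korányi (1994)]. Barnum and Hilgert (2019) assume spectrality and strong symmetry. Closer in spirit is arXiv:2612.11629, which combines a capacity condition with third-order regularity of an entropy. Further conditions on composite systems single out the complex matrices among Jordan algebras [Barnum and Wilce (2014)]. Distinguishability measures defined by optimizing over measurements on a convex state space are treated by Kimura, Nuida and Imai (2010).

The ellipses (6) are known in approximation theory from the work of Sarantopoulos (1991). Burns, Levenberg, Ma'u and Révész (2010, Theorem 4.1) proved that the Baran metric of a convex body at $(\rho,v)$ is $1/b$, where $b$ is the largest number for which the body contains an ellipse (6) with $bv$ in place of $v$. By Proposition 2, this metric is $I^{1/2}$. Theorem 1 thus lists the convex bodies whose Baran metric is Riemannian to first order at one point. Piazzon (2017) records the ball and the simplex as the known convex bodies with Riemannian Baran metric.

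Some quantum cones admit a shorter argument. Suppose $\mathcal C$ contains the spectral projectors of a spanning set of Hermitian matrices, as the separable cone does. If $I(\rho,\cdot)$ is quadratic at a positive definite $\rho$, then Helstrom's information minus $I(\rho,\cdot)$ is a nonnegative quadratic form vanishing on a spanning set, hence zero. Lemma 1 with $w=L\rho L$ then puts every rank-one projector in $\mathcal C$. Theorem 1 needs no such sharp measurements and no ambient form for comparison.

The separable cone also shows the role of full rank. At pure states, separable measurements attain Helstrom's information in every direction [Zhou, Zou and Jiang (2020)], so an information matrix does exist there.

Our results concern finite dimension and classes of measurements defined by a cone. They do not cover classes, such as local measurements with classical communication, in which admissible elements summing to the identity need not form an admissible measurement.

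**5. Proofs.**

PROOF OF LEMMA 1 (Duality). Put $g(m)=(m\cdot v)^2/(m\cdot\rho)$ for nonzero $m\in\mathcal C$, and $g(0)=0$. Minimizing over $t$ shows that $w$ is feasible in (1) if and only if $m\cdot w\ge g(m)$ on $\mathcal C$. For such $w$,

$$i(\rho,v;M)=\sum_jg(m_j)\le u\cdot w,$$

with equality if and only if $m_j\cdot w=g(m_j)$ for all $j$.

Let $\Gamma\subset E\times\mathbb R$ be the convex cone generated by the pairs $(m,g(m))$. It is generated by the compact set of pairs with $m\cdot\rho=1$, so it is closed. By Carathéodory's theorem, each of its points is a sum of at most $n+1$ pairs.

The function $H(e)=\max\{s:(e,s)\in\Gamma\}$ is finite, concave and positively homogeneous on $\mathcal C$. It satisfies $H\ge g$ and $H(u)=I(\rho,v)$, so the supremum is attained with at most $n+1$ outcomes. Since $u$ is interior, $H$ has a supergradient $w$ at $u$. By homogeneity, $e\cdot w\ge H(e)$ on $\mathcal C$ and $u\cdot w=H(u)$. $\square$

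PROOF OF LEMMA 2 (The operator representation). By (ii), (iii) and (3), $I(\rho,\cdot)$ is a positive definite quadratic form on all of $E^*$. Take it as the squared norm, and identify $E$ with $E^*$ so that $m\cdot v=\langle m,v\rangle$. If $M$ is attaining for $a$, the nonnegative form $v\mapsto|v|^2-i(\rho,v;M)$ vanishes at $a$. So does its gradient, which gives

$$a=\sum_ja_jm_j.\tag{7}$$

For $a=\rho$ all scores equal $1$. Hence $\rho=u$ and $|u|=1$, which proves (a).

*Step* 1. We choose for each $a$ an attaining measurement so that $b(a)=\sum_ja_j^2m_j$ is a homogeneous quadratic map of $a$.

The $(n+1)$-tuples in $\mathcal C$ with sum $u$, zero entries being allowed, form a compact set. By (i), the information and its gradient with respect to the state, $-\sum_jv_j^2m_j$, are jointly continuous in the tuple and the faithful state. By Danskin's (1967) theorem, the directional derivative of such a maximum is the largest of the derivatives at the maximizers. Thus, for directions $v$ and $h$,

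$$I'(v;h):=\lim_{\varepsilon\downarrow0}\frac{I(\rho+\varepsilon h,v)-I(\rho,v)}{\varepsilon}=\max\Big\{-\Big\langle\sum_jv_j^2m_j,\,h\Big\rangle\Big\},\tag{8}$$

where the maximum is over the attaining tuples for $v$.

This function is convex in $h$. By (3) it obeys the parallelogram law in $v$, and by (i) it is locally bounded. It is therefore a quadratic form in $v$.

A quadratic form is determined linearly by its values at a fixed finite set of vectors. Choose $h_0$ at which $I'(v;\cdot)$ is differentiable for each of these vectors. Then $I'(v;\cdot)$ is differentiable at $h_0$ for every direction $v$, and its gradient there is quadratic in $v$.

For each direction $v$, choose a measurement realizing the maximum in (8) at $h_0$. The component of $-b(v)$ orthogonal to $u$ is a subgradient of $I'(v;\cdot)$ at $h_0$, so it equals that gradient. Also $\langle b(v),u\rangle=|v|^2$. Hence $b$ is quadratic on directions.

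For $a=v+tu$, use the same measurement as for $v$. By (iii) and (7), $b(a)=b(v)+2tv+t^2u$, so $b$ is quadratic on $E$.

*Step* 2. We show that the minimizer in (1) is unique and quadratic in $a$.

Let $w$ be a minimizer for $a$, so that $\langle u,w\rangle=|a|^2$. For $c\in E$, let $(m_j)$ be the chosen measurement for $c$, with scores $c_j$, and put

$$\mu_j=\langle m_j,\,w-2c_ja+c_j^2u\rangle\ge0.$$

Using (7) and $c_j\langle m_j,u\rangle=\langle m_j,c\rangle$, we find

$$\sum_j\mu_j=|a-c|^2,\qquad\sum_jc_j\mu_j=\langle c,w\rangle-2\langle b(c),a\rangle+\langle b(c),c\rangle.$$

By (i), the second sum is $O(|a-c|^2)$ as $c\to a$. It is a polynomial in $c$, so its gradient vanishes at $c=a$. Writing $b'(a)$ for the derivative of $b$ and $\top$ for the transpose, we obtain

$$w=b'(a)^{\top}a-b(a).$$

The right side is quadratic in $a$. Call it $y(a)$, and let $y(p,q)$ be the associated symmetric bilinear map.

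*Step* 3. Define $T_e$ by $\langle T_ep,q\rangle=\langle e,y(p,q)\rangle$. Since $y(a)\in K$ and $\langle u,y(a)\rangle=|a|^2$, we have $T_e\ge0$ for $e\in\mathcal C$, and $T_u$ is the identity.

The vector $y(a)+2ta+t^2u$ is feasible in (1) for $a+tu$, and its product with $u$ is $|a+tu|^2$. By uniqueness it equals $y(a+tu)$. Hence $y(a,u)=a$, which means $T_eu=e$. This proves (b).

If $(m_j)$ is any attaining measurement for $a$, Lemma 1 gives $\langle m_j,y(a-a_ju)\rangle=0$. As $T_{m_j}\ge0$, it follows that $T_{m_j}(a-a_ju)=0$, which is (4). $\square$

In the next two proofs, $J_p$ denotes the linear map $e\mapsto T_ep$. It is linear in $p$, and $J_u$ is the identity. Its transpose $q\mapsto y(p,q)$ is half the derivative of $y$ at $p$. So if $J_p$ is invertible, $y$ is a local diffeomorphism at $p$, and $y(p)$ is interior to $K$.

By (4), an attaining measurement for $p$ writes $u$ as a sum of eigenvectors of $J_p$, with the scores as eigenvalues. Such a decomposition of $u$ is unique once terms with equal eigenvalues are merged. We may therefore speak of the scores of $p$.

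PROOF OF LEMMA 3 (Positive solutions). We first show that $\lambda$ is not an eigenvalue of $J_p$ in either of two cases:

(α) $\lambda$ is not real;

(β) $\lambda=0$, $y(p)$ is interior to $K$, and the scores of $p$ are positive.

Extend all maps and the scalar product complex-linearly in each argument. For real $a$ near $p$, take an attaining measurement with at most $n+1$ outcomes and put

$$r(a)=\sum_j\frac{m_j}{a_j-\lambda}.$$

The denominators are bounded away from zero. This is clear in case (α). In case (β) there is $\delta>0$ with $y(a)-\delta u\in K$ for $a$ near $p$, and (5) gives $a_j^2\ge\delta$.

The map $r$ is continuous at $p$. Indeed, any sequence $a\to p$ has a subsequence along which the elements and the scores converge. The limit decomposes $u$ along eigenspaces of $J_p$, and uniqueness of this decomposition gives $r(a)\to r(p)$.

By (4), $T_{r(a)}(a-\lambda u)=u$. Suppose that $\lambda$ is an eigenvalue of $J_p$. It is then an eigenvalue of the transpose, so $y(p-\lambda u,\xi)=0$ for some complex vector $\xi\neq0$. For real $c$ and $a=p+\varepsilon c$,

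$$\langle u,\xi\rangle=\langle r(a),\,y(a-\lambda u,\xi)\rangle=\varepsilon\,\langle T_{r(a)}\xi,c\rangle.$$

Setting $\varepsilon=0$ gives $\langle u,\xi\rangle=0$. Dividing by $\varepsilon\neq0$ and letting $\varepsilon\to0$ then gives $T_{r(p)}\xi=0$. But

$$\langle T_{r(p)}\xi,\bar\xi\rangle=\sum_j\frac{\langle T_{m_j}\xi,\bar\xi\rangle}{p_j-\lambda},$$

and the numerators are nonnegative with sum $\langle\xi,\bar\xi\rangle>0$. The right side has nonzero imaginary part in case (α) and is positive in case (β). This is a contradiction.

By (α), all eigenvalues of every $J_p$ are real. Hence the set $\Lambda$ of those $p$ for which they are all positive is open, and it contains $u$. Its image $y(\Lambda)$ is a nonempty open subset of the interior of $K$.

Let $p^{(k)}\in\Lambda$, and suppose that $y(p^{(k)})$ tends to an interior point $z$. The $p^{(k)}$ are bounded, because $|p^{(k)}|^2=\langle u,y(p^{(k)})\rangle$. A limit point $p$ has $y(p)=z$, and the eigenvalues of $J_p$ are nonnegative. The scores of $p$ are then nonnegative, and by (5) they are nonzero. Case (β) shows that $J_p$ is invertible, so $p\in\Lambda$.

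Thus $y(\Lambda)$ is also closed in the interior of $K$. That interior is connected, so $y(\Lambda)$ is all of it. Each $p\in\Lambda$ has positive scores and belongs to $\mathcal C$ by (5). $\square$

PROOF OF LEMMA 4 (Spectral components are admissible). Subtracting a multiple of $u$ from $q$, we may suppose that the eigenspace is $\ker T_q$. Let $f$ be the projection of $u$ on it, and put

$$p(t)=t\,T_{q+tu}^{-1}\,u.$$

This is a rational function of $t$, with $p(t)\to f$ as $t\to0$ and $p(t)\to u$ as $t\to\infty$. So $\det J_{p(t)}$ is a rational function that is not identically zero, and $J_{p(t)}$ is invertible for all small $t>0$.

Fix such a $t$. Write $p=p(t)$ and $z=y(p)$, which is interior to $K$. By Lemma 3 there is $p^+\in\mathcal C$, with positive scores, such that $y(p^+)=z$. We claim that

$$|p^+|=|p|,\qquad\langle u,p^+\rangle\ge\langle u,p\rangle,\qquad|T_{q+tu}\,p^+|\le t.\tag{9}$$

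The second relation is an analogue of the extremal property of purifications in Uhlmann (1976). The third is a form of the Schwarz inequality of Kadison (1952).

The first relation holds because both squared norms equal $\langle u,z\rangle$.

For the second, let $(m_k^+)$ be attaining for $p^+$, with scores $p_k^+>0$. The Cauchy–Schwarz inequality for each $T_{m_k^+}$, followed by (5), gives

$$\langle u,p\rangle=\sum_k\langle T_{m_k^+}u,p\rangle\le\sum_k\langle m_k^+,u\rangle^{1/2}\langle m_k^+,z\rangle^{1/2}=\sum_kp_k^+\langle m_k^+,u\rangle=\langle u,p^+\rangle.$$

For the third, let $(m_j)$ be attaining for $p$. Its scores $p_j$ are eigenvalues of $J_p$, hence nonzero. The map $J_p$ sends both $q+tu$ and $t\sum_jm_j/p_j$ to $tu$, so these two vectors are equal. Moreover, by (5),

$$\langle T_{m_j}p^+,p^+\rangle=\langle m_j,z\rangle=p_j^2\langle m_j,u\rangle.$$

For every unit vector $\zeta$ we therefore have

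$$|\langle T_{q+tu}p^+,\zeta\rangle|\le t\sum_j\frac{|\langle T_{m_j}p^+,\zeta\rangle|}{|p_j|}\le t\sum_j\langle m_j,u\rangle^{1/2}\langle T_{m_j}\zeta,\zeta\rangle^{1/2}\le t.$$

This proves (9).

Now let $t\downarrow0$ along a sequence on which $p^+$ converges to some $f^+\in\mathcal C$. By (9), $f^+\in\ker T_q$ and $|f^+|=|f|$. Since $f$ is the projection of $u$ on $\ker T_q$, (9) also gives

$$\langle f,f^+\rangle=\langle u,f^+\rangle\ge\langle u,f\rangle=|f|^2.$$

Hence $|f-f^+|^2\le0$, and $f=f^+\in\mathcal C$. $\square$

PROOF OF THEOREM 1 (Rigidity). *(a) implies (c).* With the operators of Lemma 2, define

$$a\circ c=\tfrac12(T_ac+T_ca).$$

This product is commutative and bilinear, with unit $u$.

Given $q\in E$, let $f_k$ be the nonzero projections of $u$ on the eigenspaces of $T_q$, with eigenvalues $\lambda_k$. They are mutually orthogonal, and by Lemma 4 they form a measurement. Also

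$$q=T_qu=\sum_k\lambda_kf_k,\qquad\langle f_k,u\rangle=|f_k|^2.$$

Let $c=\sum_kc_kf_k$ with arbitrary real $c_k$. For $c$, the measurement $(f_k)$ has scores $c_k$ and information $\sum_kc_k^2|f_k|^2=|c|^2$. It is therefore attaining, and (4) gives $T_{f_k}c=c_kf_k$. As the $c_k$ are arbitrary,

$$f_k\circ f_l=\delta_{kl}f_k.$$

So every $q$ lies in an associative subalgebra, and $q^2=\sum_k\lambda_k^2f_k$ belongs to $\mathcal C$ and vanishes only if $q=0$. Since $\mathcal C$ contains no line, the algebra is formally real. By the first result quoted in Section 2, it is a Euclidean Jordan algebra.

Finally, if $q\in\mathcal C$, then $T_q\ge0$ and $q$ is the square of $\sum_k\lambda_k^{1/2}f_k$. Thus $\mathcal C$ is the cone of squares.

*(c) implies* (2). We use two standard facts [Faraut and Korányi (1994), Chapter III]. Every element is a real combination of orthogonal idempotents with sum $u$. Also, for each $p$, the map $U_pc=2p\circ(p\circ c)-p^2\circ c$ takes the cone of squares into itself.

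For faithful $\rho$, the form $(a\circ c)\cdot\rho$ is positive definite. So $L$ in (2) exists, is unique and is linear in $v$. The spectral idempotents of $L$ form a measurement whose scores are the eigenvalues of $L$, and its information is $L^2\cdot\rho$.

Define $w$ by $c\cdot w=(U_Lc)\cdot\rho$. For $c\in\mathcal C$,

$$c\cdot(w-2tv+t^2\rho)=(U_{L-tu}c)\cdot\rho\ge0,$$

and $u\cdot w=L^2\cdot\rho$. Lemma 1 now gives (2). Hence an information matrix exists at every faithful state, and both (a) and (b) follow.

*(b) implies (a).* Suppose that (a) fails, and let $A$ be the set of faithful states with an information matrix. For $\rho\in A$ there are $h,v,v'$ for which (3) fails. By (iv), $D(\cdot\,;v,v')$ then has a nonzero one-sided derivative at $\rho$ along $h$. Being locally Lipschitz, it has no zero on a set $\rho+B$, where

$$B=\{\varepsilon h':0<\varepsilon<\delta,\ |h'-h_1|<\delta\}$$

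and $h'$ ranges over directions. We may take the direction $h_1$ from a fixed countable dense set, and $\delta<|h_1|$ rational.

For each of these countably many sets $B$, let $A_B$ consist of the $\rho\in A$ for which $\rho+B$ misses $A$. The difference of two points of $A_B$ lies in neither $B$ nor $-B$. So in every sufficiently small ball, $A_B$ is contained in a Lipschitz graph over the directions orthogonal to $h_1$. The sets $A_B$ cover $A$, so (b) fails. $\square$

PROOF OF COROLLARY 1 (Quantum cones). Restriction to $E=\operatorname{span}\mathcal C$ maps the Hermitian matrices linearly onto $E^*$, and the traceless ones onto the directions. It takes positive definite density matrices to faithful states, and all informations depend only on the restrictions. So (3) at a density matrix gives (3) at its restriction. If Theorem 1(c) holds, we have case (A). Otherwise (a) and (b) of Theorem 1 both fail. This gives case (B), since the inverse image of a null set under an affine surjection is null. $\square$

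PROOF OF PROPOSITION 1 (An exceptional state). Put $\gamma(\phi)=\frac15\cos3\phi$ and $e_\phi=\eta(\phi)\mathsf I-\frac12\sigma_\phi$. Then $0.9<\eta<1.2$, so each $e_\phi$ is positive definite. Also $\eta^2=1+\gamma\eta$ and $\eta(\phi+\pi)=1/\eta(\phi)$.

The matrices $e_\theta$ and $e_{\theta+\pi}$, divided by $\eta(\theta)+1/\eta(\theta)$, form a measurement. At $\rho=\frac12\mathsf I$, its information in the direction $v=\sigma_\theta$ is $1$.

For an upper bound, take $w=\frac12\mathsf I+\gamma(\theta)\sigma_\theta+\gamma'(\theta)\sigma_{\theta+\pi/2}$, which has trace $1$. With $\delta=\phi-\theta$,

$$\begin{aligned}(e_\phi\cdot\rho)(e_\phi\cdot w)&=1+\eta(\phi)\,[\gamma(\phi)-\gamma(\theta)\cos\delta-\gamma'(\theta)\sin\delta]\\&=1-\tfrac45\,\eta(\phi)\sin^2\!\delta\,\cos(3\theta+\delta)\ \ge\ \cos^2\!\delta=(e_\phi\cdot v)^2.\end{aligned}$$

So $w$ is feasible in (1), and $I(\rho,\sigma_\theta)=1$ for every $\theta$. The $\sigma_z$ component of a direction has no effect. Hence $I(\rho,\cdot)$ is a quadratic form.

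The state space is the planar set $\{z:z_1\cos\phi+z_2\sin\phi\le\eta(\phi)\text{ for all }\phi\}$. Equality at $\delta=0$ above shows that each of these lines meets it, so $\eta$ is its support function. It is not a triangle, because $\eta$ is smooth. It is not an ellipse, because it is invariant under rotation by $2\pi/3$ and $\eta$ is not constant. These are the only two-dimensional Jordan state spaces, so case (B) holds. $\square$

PROOF OF PROPOSITION 2 (Uniformly attaining measurements). With $t=-\cot(\theta/2)$, the curve (6) equals $\sin^2(\theta/2)\,(w-2tv+t^2\rho)$. So it consists of states exactly when $w$ is feasible in (1) and $u\cdot w=1$. Such a $w$ exists exactly when $I(\rho,v)\le1$, because adding a nonnegative multiple of $\rho$ to $w$ preserves feasibility.

A shift of $\theta$ preserves the form (6). Hence the maximum information along the curve is at most $1$ at each faithful point. If $I(\rho,v)=1$, then $w$ is a minimizer, and for an attaining $M$ Lemma 1 gives

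$$m_j\cdot\rho(\theta)=(m_j\cdot\rho)\,[\cos(\theta/2)+v_j\sin(\theta/2)]^2.$$

The scores $v_j$ have mean $0$ and variance $1$ under $\rho$. So the information of $M$ at a faithful $\rho(\theta)$ is

$$\sum_j(m_j\cdot\rho)\,[v_j\cos(\theta/2)-\sin(\theta/2)]^2=1.\qquad\square$$
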